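# Emerging coordination as genetic drift in high-dimensional team Markov games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how conventions form when agents never meet the same state twice and rely on the nearest past states. We study approximate biased adaptive play in the two-agent pure coordination game. We assume fixed memory, samples of size one or two, Euclidean distance, independent uniform states in $[0,1]^p$, and a warm-up of random play of length $t_0\ge p^{10p}$. As $p\to\infty$, the two agents behave like a neutral population of explicit size $N_p\asymp\sqrt p\,(p/\kappa)^{p/2}$, with $\kappa=3.1515\ldots$, that evolves in logarithmic time. Local action frequencies converge to a Wright–Fisher diffusion. Miscoordination decays as $(t/t_0)^{-(1+o(1))/N_p}$, so coordination takes doubly exponential time. With high probability, the frontier between conventions has Hausdorff codimension $(1+o(1))p/N_p$. The same proof gives the exact high-dimensional asymptotics of this codimension for Poissonian coloring started from random colors.

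**Categories and Subject Descriptors**

I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence; G.3 [**Probability and Statistics**]: Stochastic processes

**General Terms**

Theory

**Keywords**

Team Markov games, adaptive play, coalescent, Poissonian coloring

## 1. INTRODUCTION

Agents that cannot communicate can still coordinate by following precedent. Adaptive play [16] and biased adaptive play (BAP) [15] make this precise for situations that recur. In a continuous state-space no situation recurs. Melo and Ribeiro [10] therefore proposed *approximate biased adaptive play* (ABAP), in which agents consult the plays made at the nearest past states. Their analysis treats the play near a given state as a repeated game, and gives no rate.

However, the precedents of a state have precedents of their own, and different regions may adopt different conventions. This leaves three questions. How long does coordination take? By what process is a convention selected? What do the borders between conventions look like?

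We answer all three, asymptotically in the dimension $p$, for the two-agent pure coordination game with samples of size one or two. The states are independent and uniform, the distance is Euclidean, and play starts with a random warm-up. The answers depend on a single number $N_p$, which we compute up to a factor $1+o(1)$. Generalization turns the two agents into a population of size $N_p$. One generation passes each time the history grows by a factor $e$, and a convention is selected by random drift. Halving the miscoordination multiplies the length of the history by $2^{(1+o(1))N_p}$.

Learning across similar games is studied in [11, 14], where the question is which outcomes survive in the long run. The closest mathematical work concerns *Poissonian coloring*, in which each new random point takes the color of the nearest earlier one. Preater [13] showed that the frontier between colors has measure zero. Aldous [1] studied the model through its backward lines of descent, as we do. Basdevant, Blanc, Curien and Singh [2] proved that the dimension of the frontier lies strictly between $p-1$ and $p$. For random initial colors, our theorem gives its codimension up to a factor $1+o(1)$.

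Wright–Fisher and coalescent limits are classical for lattice voter models [3, 4]. The comparison of high-dimensional nearest-neighbor graphs with random walks is also known [7]. Our problem needs that comparison with small *relative* error on an event of probability about $p^{-p/2}$, which is far below the error of a direct coupling. Obtaining it is the main technical step.

Section 2 describes the game and the algorithm, and Section 3 collects the tools. Section 4 states the main result. Sections 5 and 6 give examples and discuss its scope. The proof is in the Appendix.

## 2. APPROXIMATE BIASED ADAPTIVE PLAY

### 2.1 The game

The state-space is $\mathcal X=[0,1]^p$. Two agents choose actions in $\{1,\dots,M\}$, where $M\ge2$. Both receive 1 if their actions agree and 0 otherwise. The next state is uniform on $\mathcal X$, independently of the past. The optimal $Q$-function is thus the reward plus a constant, and the only difficulty is equilibrium selection.

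Rounds are played at the ticks of a Poisson clock of rate one. The algorithm uses only their order.

### 2.2 The algorithm

At state $x$, an ABAP agent finds the $m$ past rounds whose states are nearest to $x$. It draws $K$ of them without replacement, independently of its partner. If the partner's action is constant in this sample and the sample contains an optimal joint action, the agent repeats its part of that joint action. Otherwise it plays a best response to the sample, and we let it break ties uniformly.

Suppose that $K\le2$. If the partner's sampled actions agree, both branches prescribe that action. If they differ, the agent picks one of the two at random. In every case, the agent copies what its partner did in a uniformly chosen one of the $m$ nearest rounds.

**Definition 1.** *The* copying process *has $b\in\{1,2\}$ agents and memory $m\ge b$. If $b=1$, the agent is its own partner. Before time $t_0$, all actions are independent and uniform. In each later round, each agent draws an independent uniform* rank *$j\in\{1,\dots,m\}$ and copies its partner's action in the $j$-th nearest earlier round, in Euclidean distance. If no such round exists, it plays at random.*

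The case $b=2$ is ABAP with $K\le 2$. The case $b=m=1$ is Poissonian coloring.

## 3. PROBABILISTIC MODELS

### 3.1 Neutral populations

The *Wright–Fisher diffusion* $y(\tau)$ on the probability vectors over $\{1,\dots,M\}$ has generator
$$\tfrac12\sum_{a,a'}y_a(\delta_{aa'}-y_{a'})\,\partial_a\partial_{a'}.$$
We start it at the uniform vector.

In *Kingman's coalescent* [8], lineages run backward in time and each pair merges at rate one. The two processes are dual (see [5]). Start lineages at times $\tau_1,\dots,\tau_n$, run them back to time 0, and give the survivors independent uniform types. Then the probability that lineage $i$ has type $a_i$ for every $i$ is $\mathbb E\prod_i y_{a_i}(\tau_i)$.

### 3.2 Poisson processes and dimension

We use two facts about Poisson processes [9]. The *Mecke formula* computes an expected sum over $k$-tuples of distinct points by inserting $k$ points into the process and integrating over their positions. The *Harris inequality* says that decreasing events are positively correlated.

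We also use the *energy method* [12]. A set that carries a nonzero finite measure $\mu$ with $\iint|x-y|^{-s}d\mu\,d\mu<\infty$ has Hausdorff dimension at least $s$.

## 4. THE EFFECTIVE POPULATION SIZE

Let $r_t$ be the radius of a ball of volume $1/t$. We describe the copying process through three objects.

- For $b=2$, $\mathrm{err}(t)$ is the probability that the agents disagree in a round played at time $t$.
- $Y_a(t)$ is the probability, given the play before $t$, that agent 1 would choose $a$ at time $t$ in a state drawn uniformly from the ball of radius $2r_t$ about the center of $\mathcal X$.
- The *frontier* $\mathcal F$ is the set of states in every neighborhood of which at least two different actions are played at some time. Every other state has a neighborhood governed by a single convention.

Define
$$\kappa=2\log2\,\exp\Big(2-2\int_0^{\log2}\frac{1-e^{-w}}{w}\,dw\Big)=3.1515\ldots,\qquad \mu_m=\frac1m\sum_{j=1}^m\frac{\Gamma'(j)}{\Gamma(j)},$$
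and
$$N_p=b\,e^{\mu_m}\sqrt{\frac{\pi e\,p\log2}{2}}\,\Big(\frac p\kappa\Big)^{p/2}.\tag{1}$$

THEOREM 2. *Fix $b$, $m$ and $M$, and let $t_0\ge p^{10p}$. There is a sequence $\varepsilon_p\to0$ such that the copying process has the following properties for large $p$.*

*(a) If $b=2$, then for every $\tau>0$,*
$$\Big|\log\frac{\mathrm{err}(t_0e^{\tau N_p})}{1-1/M}+\tau\Big|\le\varepsilon_p(1+\tau).$$

*(b) As $p\to\infty$, the finite-dimensional distributions of $\big(Y(t_0e^{\tau N_p})\big)_{\tau>0}$ converge to those of the Wright–Fisher diffusion.*

*(c) With probability at least $1-\varepsilon_p$,*
$$(1-\varepsilon_p)\frac p{N_p}\le p-\dim_H\mathcal F\le(1+\varepsilon_p)\frac p{N_p}.$$

PROOF. See the Appendix. □

Part (a) is uniform in $\tau$. It therefore also bounds the decay exponent as $t\to\infty$ in a fixed large dimension.

The order of $N_p$ has an informal explanation. Trace an action back through the rounds from which it was copied. This lineage makes one jump of length about $r_t$ per unit of $\log t$, in nearly independent directions. The scale $r_t$ takes $p$ such units to change by a factor $e$. Two lineages thus stay about $\sqrt p\,r_t$ apart, and a ball of that radius contains $p^{p/2}$ past rounds.

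A Gaussian approximation would give $e$ in place of $\kappa$. It fails because mergers mostly follow periods in which the lineages jump unusually rarely.

## 5. ILLUSTRATIVE EXAMPLES

Consider two robots that must both swerve left or both swerve right, and that describe each meeting by $p$ features. Take $K=1$ and $m=4$, which meets the condition $m\ge4K$ used in [10]. Then
$$N_p\approx5.71\sqrt p\,(p/\kappa)^{p/2}.$$
The collision probability starts at $1/2$. It reaches a fixed level $\eta<1/2$ when
$$\log(t/t_0)=(1+o(1))\,N_p\log\frac1{2\eta}.$$
Covering the cube to any fixed precision takes only $p^{O(p)}$ rounds. Coordination is thus exponentially slower than exploration.

As a second example, take Poissonian coloring with random colors before time $t_0$. With probability tending to one,
$$p-\dim_H\mathcal F=(1.035\ldots+o(1))\,\sqrt p\,(\kappa/p)^{p/2}.$$
A smooth border would have codimension 1. This frontier has measure zero but is superexponentially close to full dimension.

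## 6. DISCUSSION

We close with some remarks on the scope of Theorem 2.

**Comparison with repeated play:** In this game, BAP applied without regard to the state coordinates in a time that does not depend on $p$. The whole delay is caused by generalization. Theorem 2 agrees with the qualitative conclusion of [10], but shows that play near a state is far from being a repeated game.

**The warm-up:** The warm-up provides initial diversity and lets us ignore the faces of the cube. For arbitrary play before $t_0$, the proof still gives $\mathrm{err}(t_0e^{\tau N_p})\le e^{-\tau+\varepsilon_p(1+\tau)}$ and the upper bound on $\dim_H\mathcal F$. This includes the two-seed model of [2]. We do not prove the matching lower bounds for such starts.

**Larger samples and other norms:** For $K\ge3$, a best response favors the local majority, so the process is no longer neutral and the theorem does not apply. We also do not treat other norms, or transitions that depend on the actions.

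**Moderate dimension:** We have not made $\varepsilon_p$ explicit, and we make no claim about the accuracy of (1) for small $p$.

## APPENDIX

## A. PROOF OF THEOREM 2

We trace actions backward, compare the resulting lineages with independent walks, and show that they form a coalescent.

Throughout, $p$ is large and there are at most $n$ lineages, with $n$ fixed. Constants $c,C>0$ do not depend on $p$. A quantity is *small* if it is $O(e^{-c\sqrt p})$, and *negligible* if it is $O(e^{-cp^2})$. Both properties survive multiplication by a polynomial in $p$. Set
$$\Lambda=p^3,\qquad\rho=\Lambda^{1/p}=1+o(1),\qquad H=p^4.$$

### A.1 Lineages

Extend the rounds, with their ranks, to a unit Poisson process $\Pi$ on $\mathbb R^p\times(0,\infty)$. We return to the cube in Section A.6. Run time backward from some $T$ by setting $t=Te^{-u}$, and write $r=r(u)=r_t$. The *mass* of a set is $t$ times its volume, so a ball of radius $ar$ has mass $a^p$.

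A *lineage* sits on a round, its *carrier*, and is labeled by an agent. When the clock reaches the carrier's time, the lineage jumps to the round selected by that agent's rank and takes the partner's label. Two lineages on one carrier jump one after the other. Lineages with the same carrier and the same label have *merged*, and count as one.

A lineage may start on an inserted round whose time is uniform on $(0,t)$. It may also start from a *query* state, from which it jumps at once using a new rank.

Jump $l$ has a time $u_l$ and a starting point $x_l$, its *center*. Let $O_l$ be the open ball about $x_l$ with the landing point on its boundary, and let $E$ be the union of the balls so far. The *history* records the jumps and the positions of the carriers, but not the times of the current carriers. Put
$$q(v)=\tfrac1m\,\mathbb P[\mathrm{Poisson}(v)<m].$$

LEMMA 3. *Given the history, carriers are vacated independently at rate one. Consider a jump from $x$ and a point $y$. Let $O$ be the open ball about $x$ of radius $|y-x|$, and let $v$ and $f$ be the masses of $O$ and $O\setminus E$.*

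1. *The density, with respect to mass, of landing on a new round at $y$ is at most $q(f)\le1$. It is at least $q(v)$ if $y\notin E$ and $O$ contains no other carrier.*
2. *If $y$ is a carrier, the probability of landing on it is at most $q(f)$. It is at least $q(v)$ if $O$ contains no other carrier.*
3. *The value $f_l$ of $f$ for the jump actually made is stochastically dominated by a Gamma$(m)$ variable.*

PROOF. By the Mecke formula, a history with $k$ jumps, together with the times of its carriers, has density
$$m^{-k}\,\mathbb P\big[\Pi(O_l\times(0,t_l))+n_l<m\text{ for all }l\big].$$
Here $t_l=Te^{-u_l}$, and $n_l$ counts the visited rounds in $O_l\times(0,t_l)$. This density does not depend on the carriers' times. These times are therefore independent and uniform on $(0,t)$, which gives the rate.

A further jump adds a factor $1/m$ and one constraint, and can only increase the $n_l$. The new constraint implies $\Pi((O\setminus E)\times(0,t))<m$, which is independent of the old constraints. This gives the upper bounds.

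Under the conditions stated for the lower bounds, the $n_l$ are unchanged and the new constraint is $\Pi(O\times(0,t))<m$. All constraints are decreasing events, so the Harris inequality applies.

Finally, the unvisited rounds in $E^c\times(0,t)$ are still Poisson given the history, and $O_l$ contains fewer than $m$ of them. This gives item 3. □

Fix a base point $o$ and define the *load*
$$W(u)=\sum_{\text{starting points }z}\frac{|z-o|}{r(u)}+\sum_{l:\,u_l\le u}(1+f_l)\,e^{-(u-u_l)/(2p)}.$$
The mass of $E$ is $\sum_lf_le^{-(u-u_l)}\le W$. Hence, while $W\le\Lambda$, all balls have radius at most $\rho r$, and any time interval of length $p$ contains at most $2\Lambda$ jumps.

The radius of $O_l$ is at most $\big(1+\sum_{j\le l}f_je^{-(u_l-u_j)}\big)r(u_l)$. Summing over $l$ shows that
$$\text{all balls and carriers lie within }(W+W^2)\,r\text{ of }o.\tag{2}$$

By Lemma 3 and the exponential formula for Poisson sums, for $u'>u$ we have
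$$W(u')\le e^{-(u'-u)/(2p)}W(u)+W',\qquad\mathbb E\big[e^{W'/4}\mid\text{history at }u\big]\le e^{Cp},\tag{3}$$
where $W'$ is the contribution of the new jumps. Suppose that $W\le\Lambda/2$ at some time. A union bound over unit intervals shows that, except with negligible probability, $W\le\Lambda$ for the next $e^{p^2}$ units of time, and $W\le\Lambda/4$ after the first $4p$ of them.

### A.2 The free model

In the *free model*, lineages jump independently at rate one and never merge. Their steps are independent, with density $q(v)$ with respect to mass. We define $E$ and $W$ as before, and (2) and (3) still hold.

In units of the current $r$, a step $\xi$ is isotropic, and $|\xi|^p$ is Gamma$(j)$ with $j$ uniform in $\{1,\dots,m\}$. Write $\bar q(z)=q(|z|^p)$ for its density. This function is $Cp$-Lipschitz. The stationary difference of two free lineages is
$$S=\sum_\sigma e^{-\sigma/p}\xi_\sigma,$$
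where the *ages* $\sigma$ of the jumps form a Poisson process of rate 2 on $(0,\infty)$.

LEMMA 4. *With respect to mass, $S$ has a continuous density whose maximum $\nu$ is attained at 0. Moreover, $2\,\mathbb E\,\bar q(S)=\nu$ and $b/\nu=(1+o(1))N_p$.*

PROOF. Let $\xi^{(1)}$ be the first coordinate of $\xi$, and put $\chi(\theta)=\mathbb E\cos(\sqrt{2p\theta}\,\xi^{(1)})$. At a frequency of length $\sqrt{2p\theta}$, the characteristic function of $S$ is $e^{-pG(\theta)}>0$, where
$$G(\theta)=\int_0^\theta\frac{1-\chi(w)}{w}\,dw.$$
Let $\omega_p$ be the volume of the unit ball. Fourier inversion gives the first assertion, with
$$\nu=\frac{\omega_p^2\,(2p)^{p/2}}{(2\pi)^p}\,\frac p2\int_0^\infty\theta^{p/2}e^{-pG(\theta)}\frac{d\theta}\theta,\tag{4}$$
provided that the integral converges. By Stirling's formula, the prefactor is asymptotic to $(2e^2/p)^{p/2}/(2\pi)$.

The variable $\sqrt p\,\xi^{(1)}$ tends to a standard normal in total variation, so $\chi(\theta)\to e^{-\theta}$ uniformly on $[0,\infty)$. As a function of $\log\theta$, the logarithm of $\theta^{p/2}e^{-pG(\theta)}$ has derivative $p(\chi(\theta)-\frac12)$. The integral therefore converges and concentrates at $\theta=\log2$.

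Since $\mathbb E\log|\xi|^p=\mu_m$, termwise expansion gives, locally uniformly in $\theta$,
$$\chi(\theta)=\sum_{k\ge0}\frac{(-\theta)^k}{k!}\,\frac{\mathbb E|\xi|^{2k}}{\prod_{i<k}(1+2i/p)}=e^{-\theta}\Big(1-\frac{2\mu_m\theta+\theta^2}p\Big)+o(\theta/p).$$
Hence
$$pG(\theta)=p\int_0^\theta\frac{1-e^{-w}}w\,dw+\int_0^\theta(2\mu_m+w)e^{-w}dw+o(1).$$
At $\theta=\log2$, the last integral equals $\mu_m+(1-\log2)/2$. Laplace's method in the variable $\log\theta$ contributes a factor $\sqrt{4\pi/(p\log2)}$. Substituting in (4),
$$\nu=(1+o(1))\,e^{-\mu_m}\sqrt{\frac2{\pi e\,p\log2}}\,\Big(\frac\kappa p\Big)^{p/2}.$$

Finally, conditioning on the smallest age gives $S=e^{-\sigma/p}(\xi+S')$, where $\sigma$ is exponential of rate 2 and $S'$ is an independent copy of $S$. Comparing densities at 0 yields $\nu=\mathbb E[e^\sigma]\,\mathbb E\,\bar q(S)=2\,\mathbb E\,\bar q(S)$. □

From now on, $N=b/\nu$. Note that a negligible quantity remains negligible after division by $\nu$.

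### A.3 Separation

We first record a geometric fact:
$$|x-y|\ge0.9r\ \Longrightarrow\ B(x,\rho r)\cap B(y,1.25r)\text{ has mass at most }e^{-cp}.\tag{5}$$
Indeed, in units of $r$, every $z$ in the intersection satisfies
$$|z-0.85x-0.15y|^2=0.85|z-x|^2+0.15|z-y|^2-0.1275|x-y|^2<0.99.$$

Consider two free steps $\xi',\xi''$ made in the preceding $\sqrt p$ units of time. Their densities are at most $e^{\sqrt p}$, and their lengths exceed $\rho r$ with negligible probability. For any fixed $w$, we have $|w+\xi'|\ge0.9r$ except with probability $e^{-cp}$. Applying (5) to the second step gives
$$\mathbb P\big[|w+\xi'+\xi''|\le1.25r\big]\le e^{-cp}.\tag{6}$$
The probability that a lineage makes fewer than two steps in $\sqrt p$ units of time is small. So the sum $\Sigma$ of its steps in that period satisfies
$$\sup_w\mathbb P\big[|w+\Sigma|\le1.25r\big]\text{ is small}.\tag{7}$$

An *encounter* occurs when a carrier is vacated while another carrier is within $\rho r$ of it. While $W\le\Lambda$, mergers occur only at encounters.

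A carrier is *crowded* if it is within $r(u_l)/10$ of the center of some past jump $l$. A landing is *rare* if it creates a carrier that is crowded from the start. While $W\le\Lambda$, each landing is rare with probability at most $2\Lambda10^{-p}$. A carrier whose landing was not rare can become crowded only through an encounter.

If $W\le\Lambda$ and the carrier at $x$ is not crowded, then
$$B(x,\rho r)\cap E\text{ has mass at most }e^{-cp}.\tag{8}$$
To see this, note that the union of the balls of age more than $p$ has mass at most $\Lambda e^{-p/2}$. There are at most $2\Lambda$ other balls. Each has its center at least $r/30$ from $x$, so it meets $B(x,\rho r)$ inside a ball of radius $(\rho^2-1/3600)^{1/2}r$.

A state of the lineages is:

- *separated* if distinct carriers are at least $1.2r$ apart;
- *admissible* if, in addition, $W\le\Lambda/2$;
- *regular* if, in addition, no carrier is shared or crowded.

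LEMMA 5. *Suppose that $W\le\Lambda/2$ at a stopping time $u$. In either model, each of the following holds except with small conditional probability.*

1. *The state is regular throughout $[u+H/2,u+3H]$.*
2. *If the state at $u$ is separated, there is no encounter in $(u,u+3H]$. If it is regular, no jump in that period lands in $E$.*
3. *Suppose that a carrier or query is vacated at time $u$. If it is at least $0.9r$ from the other carriers, and these are separated, the resulting state is separated.*

PROOF. We may assume the load bounds that follow (3), so there are polynomially many jumps. Except with small probability, no carrier lasts longer than $\sqrt p$. Then $r$ changes by a factor $1+o(1)$ during the life of any carrier.

By (5) and the density bound, we may also assume that each landing on a new round:

- is not rare;
- is at least $0.95r$ from the center and from every carrier;
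- is at least $1.25r$ from every carrier that is at least $0.9r$ from the center.

If two lineages leave one carrier, the second thus lands on the same round as the first, or at least $1.25r$ from it. This proves item 3.

From a separated state, induction shows that all distances stay above $1.19r$, so there is no encounter. From a regular state, no carrier becomes crowded, and (8) completes item 2.

From a general state, all carriers have been replaced after time $\sqrt p$, and are then at least $0.9r$ apart. After time $2\sqrt p$ they are separated, and encounters stop. Lineages that share a carrier part at rate $1-1/m\ge1/2$, since their ranks are independent. Item 1 follows. □

### A.4 The merger rate

An encounter at time $u$ is *fresh* if, throughout $[u-H,u)$, we have $W\le\Lambda$, no shared carrier and no encounter. It is *simple* if its two carriers are at least $0.9r$ apart and all other pairs are at least $1.2r$ apart. By the *rate* of an event we mean the density in $u$ of its expected number of occurrences.

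LEMMA 6. *Condition on the history at time $u-H$.*

1. *The rate of fresh encounters at $u$ is $O(\Lambda\nu)$. The rate of those that are not simple is $\nu$ times a small quantity.*
2. *Two given lineages $i,j$ merge in a fresh encounter at $u$ at rate at most $(1+o(1))/N$.*
3. *If the state at $u-H$ is regular, this rate is at least $(1-o(1))/N$.*

PROOF. Measure lengths in units of $r(u)$, and ages from $u$. Let $D$ be the difference of the positions of $i$ and $j$ just before $u$. The *first half* of the window consists of the ages in $(H/2,H)$. If $W\le\Lambda$, then by (2) all positions at age $H/2$ are at a negligible distance from $o$.

In the free model, let $S^\circ$ be the contribution to $D$ of the steps of age less than $H/2$. Define $S$ by extending the steps to all ages. Except with negligible probability, $D$, $S^\circ$ and $S$ are at negligible distances from each other.

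*Upper bounds.* We may assume that every lineage jumps in the first half, since the alternative is negligible. Fix the jump times. Consider the paths that satisfy the conditions for freshness and whose set of rare landings is $R$, with $|R|=k$.

Call a jump *special* if it belongs to $R$, is the next jump of a lineage after one in $R$, or is the first jump of a lineage in the window. Every other jump starts from an uncrowded carrier. By Lemma 3, (8) and the inequality $q(v-\epsilon)\le e^\epsilon q(v)$, its density is at most $1+e^{-cp}$ times the free density.

On these paths, the true law is therefore at most $(1+o(1))(2\Lambda10^{-p})^k$ times the law of an auxiliary process. In that process, the ordinary steps are independent and free. The special steps follow some history-dependent rule and have length at most $\rho$.

Let $k\ge1$. The second half contains at most $2k$ special steps. An encounter of $i$ and $j$ forces the sum $S^\circ$, with these steps deleted, into the ball of radius $(2k+\frac32)\rho$. Sum over $R$ and the deleted steps by the Mecke formula, which leaves the remaining steps with their original law. By Lemma 4, the total rate for $k\ge1$ is at most
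$$C\sum_{k\ge1}(2\Lambda10^{-p})^k(CH)^{2k}(2k+2)^p\Lambda\nu\le e^{-cp}\nu,$$
because $2k+2\le4^k$.

For $k=0$, all steps in the second half are free. By Lemma 4, the events $|D|\le\rho$ and $|D|<0.9$ have probabilities $O(\Lambda\nu)$ and $O(0.9^p\nu)$. Any other pair includes a lineage other than $i$ and $j$. By (7), that pair is within $1.2$ with small probability, even given the steps of $i$ and $j$. This proves item 1.

Each of $i$ and $j$ jumps at rate one. For $k=0$, it lands on the other's carrier with probability at most $(1+o(1))\bar q(D)$. If $b=2$, a merger also needs the right parity of the total number of jumps of $i$ and $j$. The parity of the number in the first half is independent of $S^\circ$, and is uniform up to a negligible error. The rate is thus at most $(1+o(1))\,2\,\mathbb E\,\bar q(S)/b$, which proves item 2.

*Lower bound.* Call an encounter or a landing in $E$ during the window a *violation*. By Lemma 3, the true law is at least the free law on paths with $W\le\Lambda$ and no violation.

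The final jump succeeds with probability at least $\bar q(D)$, unless a third carrier is in the way. By (7), this exception costs $o(\nu)$. The contribution of $|D|>\rho$ is negligible, and parity is handled as above. So it suffices to prove, in the free model, that
$$\mathbb E[\bar q(S);\ \text{a violation occurs}]=o(\nu).\tag{9}$$

A violation in the first half has small probability by Lemma 5, and is independent of $S^\circ$. A landing in the second half inside a ball of age more than $3H/4$ has negligible probability.

Any other violation involves a jump of age $\beta\le3H/4$, with center $x$, and a point $y$ such that
$$|y-x|\le\rho e^{-\beta/p}.$$
Here $y$ is a carrier at some age at most $\beta$, and is neither the center nor the landing point of this jump. By the Mecke formula, we may insert the jumps concerned and integrate over their ages, at polynomial cost. In each of three cases we obtain $\nu$ times a small quantity.

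*Case 1: $x$ and $y$ both belong to $i$, or both to $j$.* Then $y$ is reached by a jump of age $\alpha<\beta$. Let $\Delta=y-x$ be the sum of that lineage's steps with ages in $[\alpha,\beta]$. We claim that
$$e^{\beta-\alpha}\,\mathbb P\big[|\Delta|\le\rho e^{-\beta/p}\big]\text{ is small}.\tag{10}$$
If $\beta-\alpha\le\sqrt p$, apply (6) to the two inserted steps. Otherwise, use the units of age $\alpha$. The density of $\Delta$ at $z$ is $\mathbb E\,\bar q(z-\Delta')$, where $\Delta'$ omits the step at age $\alpha$. By (7), this is small uniformly in $z$. The target ball has mass $\Lambda e^{-(\beta-\alpha)}$, so (10) follows.

The rest of the sum $S$ is independent of $\Delta$. It has the law of $S$ conditioned on one lineage making no jump in $(\alpha,\beta)$. Its density is therefore at most $e^{\beta-\alpha}\nu$. Since $\bar q$ integrates to one, (10) gives the required bound.

*Case 2: $x$ belongs to $i$ and $y$ to $j$, or conversely.* Let $V$ be the event that such a $y$ exists. Up to a negligible error, the difference of the two lineages at age $\beta$ is a rescaled copy of $S$. It is independent of the subsequent steps of $j$, so $\mathbb P[V]\le CH\Lambda\nu$. Also, $V$ is independent of the steps of $i$ of age at most $\beta$.

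If $\beta>\sqrt p$, then (7) shows that $\mathbb E[\bar q(S)\mid V]$ is small. If $\beta\le\sqrt p$, write $S=S'+\xi'$, where $\xi'$ is the inserted step and $S'$ has the original law of $S$. The event $|S'|<0.9$ has probability at most $0.9^p\nu$. Outside it, the average of $\bar q(S'+\xi')$ over $\xi'$ is small by (5), and we multiply by $\mathbb P[V]$.

*Case 3: a third lineage is involved.* Condition on all the other lineages. Except with negligible probability, they visit at most $p^5$ points. A violation between the third lineage and one of these points has small probability by (7). A violation within the third lineage has small probability by (10). Since $S$ does not depend on the third lineage, this proves (9). □

### A.5 The coalescent

LEMMA 7. *Uniformly over admissible starting histories, the mergers converge in law on bounded intervals of the time scale $u/N$ to those of Kingman's coalescent.*

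PROOF. Let $\zeta$ be the time of the first merger, and fix $\tau$. By Lemma 6, the expected number of fresh encounters before $\tau N$ is $O(\Lambda)$.

By Lemmas 5 and 6, the following then holds with probability $1-o(1)$. Every fresh encounter is simple and leaves an admissible state. Each of them, and also the start, is followed by $3H$ units of time without an encounter, and the state is regular during the last $2H$ of these. By induction, every encounter before $\tau N$ is fresh.

By (3) and Lemma 5, the state at any fixed time $s\ge2H$ is regular except with small probability. Lemma 6 now gives, uniformly in $u\le\tau N$,
$$\mathbb P[\zeta\le u\text{ and the merging pair is }\{i,j\}]=\frac1N\int_0^u\mathbb P[\zeta>s]\,ds+o(1).$$
With $k$ lineages, Gronwall's inequality shows that $\zeta/N$ is asymptotically exponential of rate $\binom k2$. The pair is asymptotically uniform and independent of $\zeta$. The state after the merger is admissible with probability $1-o(1)$, so we may iterate. □

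The next lemma extends the estimate to unbounded times. Let $\zeta_{12}$ be the merger time of two designated lineages. Put $g=1$ in admissible states and $g=3+W$ in all others.

LEMMA 8. *From an admissible state, there is probability at least $e^{-1}-o(1)$ that $\zeta_{12}>N$, that $W\le\Lambda$ on $[0,N]$, and that the state at $N$ is admissible. From any state,*
$$\mathbb E[g(N);\ \zeta_{12}>N]\le(e^{-1}+o(1))\,g(0).$$

PROOF. Suppose that $W(0)\le e^{N/(8p)}$. By (3) and Lemma 5, the state at $N$ is admissible except with small probability. Also, $\mathbb E\,W(N)^2$ is bounded by a polynomial in $p$. Hence the inadmissible states contribute $o(1)$ to $\mathbb E\,g(N)$.

For an admissible start, both claims now follow from Lemma 7. For any other start in this range, $\mathbb E\,g(N)\le1+o(1)\le g(0)/e$. If $W(0)>e^{N/(8p)}$, then (3) gives $\mathbb E\,g(N)\le W(0)/e$. □

Iterating Lemma 8 and using (3), we obtain, from any state and for all $u\ge0$,
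$$\mathbb E\big[1+W(u+1);\ \zeta_{12}>u\big]\le C\Lambda\,(1+W(0))\,e^{-(1-o(1))u/N}.\tag{11}$$

### A.6 Completion of the proof

Lineages in $\mathcal X$ agree with those in $\mathbb R^p$ until some ball $O_l$ leaves $\mathcal X$. We call this an *exit*. Since $r_{t_0}\le Cp^{-9.5}$, (2) rules out an exit before the clock reaches $t_0$ if $W\le\Lambda$ and $o$ is at least $p^{-2}$ from $\partial\mathcal X$. Such base points fill a fraction $1-o(1)$ of the cube.

Lineages that are still unmerged at $t_0$ carry independent uniform actions. By Lemma 4, we may work with $N$ in place of $N_p$.

*Part (a).* Start two lineages with different labels at time $t$, from a uniform query $o\in\mathcal X$. By Lemma 5, the state after their first jumps is admissible except with small probability. Put $U=\log(t/t_0)$. Apart from exits, $\mathrm{err}(t)$ equals $(1-1/M)\,\mathbb P[\zeta_{12}>U]$.

The fraction of $\mathcal X$ within distance $z$ of its boundary is at most $\sqrt{2pz}$. By translation invariance, (2) and (11), the probability of an exit before the merger is at most
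$$\sum_{u=0}^{\lfloor U\rfloor}\sqrt{2p\,r(u+1)}\ \mathbb E[1+W(u+1);\zeta_{12}>u]\le Cp\Lambda\sqrt{p\,r_{t_0}}\ e^{-(1-o(1))U/N}.\tag{12}$$
The prefactor on the right tends to zero.

For bounded $U/N$, Lemma 7 now proves (a). For all $U$, Lemma 8 gives the lower bound $(1-o(1))(e^{-1}-o(1))^{\lceil U/N\rceil}$ for survival without an exit. It also gives the upper bound $(1+o(1))(e^{-1}+o(1))^{\lfloor U/N\rfloor}$ for survival, to which we add (12). Use the first estimate below a threshold for $U/N$ that tends to infinity slowly enough, and these two bounds above it. This proves (a).

*Part (b).* A mixed moment $\mathbb E\prod_iY_{a_i}(t_0e^{\tau_iN_p})$ is the probability that lineages started from independent queries, at the corresponding times, carry the actions $a_i$.

A new query is within $1.2r$ of any given point with probability at most $0.6^p$. By Lemma 5, the state after each group of queries is therefore admissible with probability $1-o(1)$. Apply Lemma 7 between successive query times. By the duality of Section 3.1, the moments converge to those of the Wright–Fisher diffusion. The variables are bounded, so (b) follows.

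*Part (c), upper bound on the dimension.* Fix $p$ and a compact set $\mathcal X'$ in the interior of $\mathcal X$. A lineage started from a round with time in $(e^j,e^{j+1}]$ has load above $j^2$ at time $e^j$ with probability at most $e^{Cp-j^2/4}$. The expected number of such rounds in $\mathcal X$ is less than $e^{j+1}$.

By the Borel–Cantelli lemma and (2), the following holds almost surely for large $k$. Every lineage that starts near $\mathcal X'$ after time $e^k$ moves at most $k^5r_{e^k}$ before reaching a round earlier than $e^k$.

A ball of radius $r_{e^k}$ centered in $\mathcal X'$ can then meet $\mathcal F$ only if two different actions were played before $e^k$ within $2k^5r_{e^k}$ of its center. Apply the Mecke formula to the rounds concerned, and then (11). Bound exits as in (12), using the positive distance from $\mathcal X'$ to $\partial\mathcal X$. The probability of finding two such actions is at most a polynomial in $k$ times $e^{-(1-o(1))k/N}$.

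The set $\mathcal X'$ is covered by $O(e^k)$ of these balls, and their radius is of order $e^{-k/p}$. The covering bound for Hausdorff dimension [6] gives
$$\dim_H(\mathcal F\cap\mathcal X')\le p-(1-o(1))\,p/N$$
almost surely. Exhaust the interior by such sets, and note that $\partial\mathcal X$ has dimension $p-1$.

*Part (c), lower bound on the dimension.* Put $T_k=t_0e^{kN}$ and $R_k=2\Lambda^2r_{T_k}$. For $x$ at least $p^{-2}$ from $\partial\mathcal X$, start two lineages at time $T_k$ from the queries $x$ and $x+2r_{T_k}e_1$, with base point $x$.

Let $A_{k,j}(x)$ be the event that, down to time $T_j$, they remain unmerged, keep $W\le\Lambda$, and are admissible at each time $T_i$. This event depends only on the rounds within $R_j$ of $x$ and on the ranks of the queries. Let $A_k(x)$ be the event that $A_{k,0}(x)$ holds and the two actions differ. The probabilities $P_{k,j}$ and $P_k$ of these events do not depend on $x$. By Lemma 8,
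$$P_k\ge\tfrac12\,(e^{-1}-o(1))^jP_{k,j}.$$
Define a random measure on the set of these $x$ by
$$\mu_k(dx)=P_k^{-1}\,\mathbb P[A_k(x)\mid\text{all rounds, their ranks and their actions}]\,dx.$$

Use independent query ranks for two points $x$ and $y$. If $|x-y|>2R_0$, then $A_k(x)$ and $A_k(y)$ are independent.

Suppose that $2R_j<|x-y|\le2R_{j-1}$, with $1\le j\le k$. Then $A_{k,j}(x)$ and $A_{k,j}(y)$ are independent. On their intersection, the system of all four lineages has load at most $C_p$ at time $T_j$, where $C_p$ depends on $p$ but not on $j$ or $k$. Apply Lemma 8 to this system, with the pair from $x$ as the designated pair. This gives
$$\frac{\mathbb P[A_k(x)\cap A_k(y)]}{P_k^2}\le\min\big\{C_p\,(e+o(1))^j,\ 4\cdot8^j\big\},\tag{13}$$
where the second bound uses independence alone. For $|x-y|\le2R_k$, the ratio is at most $1/P_k$, so (13) holds with $j=k$.

By the second bound in (13), the variance of $\mu_k(\mathcal X)$ is at most
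$$C\sum_{j\ge1}8^j\,\mathrm{vol}\,B(0,2R_{j-1})=o(1),$$
uniformly in $k$. Its mean is $1-o(1)$.

Since $R_j=R_0e^{-jN/p}$, the first bound shows that $\mathbb E\iint|x-y|^{-s}d\mu_k\,d\mu_k$ is bounded in $k$ for some $s=p-(1+o(1))p/N$. Hence, with probability $1-o(1)$, some subsequence of $(\mu_k)$ has total measure in $[1/2,2]$ and bounded energy. Any weak limit of that subsequence is nonzero and has finite energy.

Wherever $\mu_k$ has positive density, two different actions have been played within distance $R_k$. The limit is therefore carried by $\mathcal F$. The energy method gives $\dim_H\mathcal F\ge s$, which completes the proof. □
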